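# On the Relations between the Lanczos Errors for Some Matrix Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Lanczos method is commonly used to compute $\log(A)\beta$, $\beta^T\log(A)\beta$, $A^{-1/2}\beta$, and $\beta^TA^{-1}\beta$ for a symmetric positive definite matrix $A$. We ask how the four absolute errors $E_1,\dots,E_4$ of one run are related. In exact arithmetic, at every step $k\ge1$ before termination, we prove that $E_3^2+\operatorname{tr}(S_k^{-1})E_2$ lies between $E_4/2$ and $E_4$, where $S_k$ is the Lanczos matrix. Both constants are optimal. We then extend the Hestenes–Stiefel error formula. Explicit positive expressions in the coefficients of the complete conjugate gradient run give $E_1$, $E_2$, and $E_3$ within factors $4$, $2$, and $\sqrt{2\pi}$, whatever the condition number. Finally, among functions of Stieltjes type, we characterize those whose errors depend stably on the conjugate gradient history.

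**Keywords:** Lanczos method; conjugate gradient method; matrix logarithm; inverse square root; Stieltjes string

**MSC:** 65F60; 65F10; 65D32

## 1. Introduction

Matrix functions arise in log-determinant estimation, Gaussian sampling, and lattice quantum chromodynamics. Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and condition number $\kappa$, and let $\beta\ne0$. After $k$ steps, the Lanczos process provides an orthonormal basis $Q_k$ of $\mathcal K_k(A,\beta)$ and the tridiagonal matrix $S_k=Q_k^TAQ_k$ [1,2]. We consider the errors

$$
\begin{aligned}
E_1^{(k)}&=\big\|\log(A)\beta-\|\beta\|Q_k\log(S_k)e_1\big\|, &
E_2^{(k)}&=\|\beta\|^2e_1^T\log(S_k)e_1-\beta^T\log(A)\beta,\\
E_3^{(k)}&=\big\|A^{-1/2}\beta-\|\beta\|Q_kS_k^{-1/2}e_1\big\|, &
E_4^{(k)}&=\beta^TA^{-1}\beta-\|\beta\|^2e_1^TS_k^{-1}e_1 .
\end{aligned}
$$

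Gu, Srivastava, and Liu [3] bounded each of these errors in terms of $\kappa$ and ranked the resulting rates. They also suggested estimating the last error from the residual of the conjugate gradient (CG) method for $Ay=\beta$. A ranking of upper bounds does not compare the errors of a given problem. This leads to our question: *how are the four errors of one run related, and can all of them be read off the CG run with constants independent of the problem?*

For $E_4^{(k)}$, which is the squared $A$-norm error of CG, Hestenes and Stiefel [4] gave an exact formula as a positive sum over the remaining steps. It underlies practical error estimation [5]. For Stieltjes functions, Frommer [6] proved monotone convergence using a sign pattern in the Lanczos basis. Upper bounds in terms of a linear system error were obtained in [7,8]. For example, with $y_k$ the CG iterate,

$$
E_3^{(k)}\le\sqrt{\lambda_1/(\pi k)}\,\|A^{-1}\beta-y_k\| \tag{1}
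$$

(see [8] and ([9], Appendix D)). Frommer and Schweitzer [10] gave computable lower and upper bounds, the latter requiring a lower bound for $\lambda_n$. Chen and Saad [11] estimated quadrature errors by summing increments. Improving on [12], Chen and Persson [13] showed that the vector error for a Stieltjes function is within a factor $(\kappa^{1/2}+\kappa^{-1/2})/2$ of the best Krylov error, and that this factor is optimal for the class. To our knowledge, no earlier result relates $E_1^{(k)}$, $E_2^{(k)}$, or $E_3^{(k)}$ to the convergence of CG from both sides with absolute constants.

In this paper, we show that such relations exist and are governed by $\tau_k=\operatorname{tr}(S_k^{-1})$. If the process terminates at step $N$ and $1\le k<N$, then

$$
\tfrac12E_4^{(k)}<\big(E_3^{(k)}\big)^2+\tau_kE_2^{(k)}<E_4^{(k)} \tag{2}
$$

and

$$
E_2^{(k)}\le\sum_{j=k}^{N-1}\|r_j^{\rm MR}\|^2\log\frac{\tau_{j+1}}{\tau_j}\le2E_2^{(k)}, \tag{3}
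$$

where $r_j^{\rm MR}$ is the MINRES residual. All constants in (2) and (3) are optimal. We also obtain counterparts of (3) for $E_1^{(k)}$ and $E_3^{(k)}$.

We assume exact arithmetic and zero initial guesses throughout, and $\|\cdot\|$ is the Euclidean norm. Section 2 recalls the connection with CG. Section 3 contains the results and their proofs, Section 4 gives two examples, and Section 5 concludes.

## 2. Lanczos Approximation and the Conjugate Gradient Method

We say that $f$ is of *Stieltjes type* if

$$
f(\lambda)=f(1)+\int_{[0,\infty)}\Big(\frac1{\lambda+t}-\frac1{1+t}\Big)d\nu(t),\qquad\lambda>0,
$$

where $\nu\neq0$ is a positive measure with $\int(1+t)^{-2}d\nu<\infty$. The functions $-\log\lambda$, $\lambda^{-\alpha}$ with $0<\alpha<1$, and $\lambda^{-1}$ correspond to $dt$, $\pi^{-1}\sin(\pi\alpha)t^{-\alpha}dt$, and the unit mass at $0$, respectively. Put

$$
d_f^{(k)}=f(A)\beta-\|\beta\|Q_kf(S_k)e_1,\qquad V_f^{(k)}=\|d_f^{(k)}\|,\qquad B_f^{(k)}=\beta^Td_f^{(k)}.
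$$

Thus $E_1=V_{-\log}$, $E_2=B_{-\log}$, $E_3=V_{\lambda^{-1/2}}$, and $E_4=B_{\lambda^{-1}}$.

The following facts are standard [2,4]. The CG residuals $r_0=\beta,r_1,\dots,r_{N-1}$ are nonzero and orthogonal, and $r_N=0$. Moreover,

$$
r_j=\phi_j(-A)\beta,\qquad\phi_j(t)=\det(I+tS_j^{-1}),\qquad\phi_0=1 .
$$

Let $\gamma_j$ be the CG step lengths. For $0\le j<N$, define

$$
m_j=\|r_j\|^{-2},\qquad\ell_j=\gamma_j\|r_j\|^2,\qquad M_j=m_0+\dots+m_j=\|r_j^{\rm MR}\|^{-2}.
$$

We call $(m_j,\ell_j)_{j<N}$ the *history* of $(A,\beta)$. The $j$-th search direction is $m_j^{-1}\sum_{i\le j}m_ir_i$, and hence

$$
r_j-r_{j+1}=\ell_jA\sum_{i\le j}m_ir_i,\qquad
\phi_{j+1}(t)-\phi_j(t)=t\,\ell_j\sum_{i\le j}m_i\phi_i(t). \tag{4}
$$

With $1/\ell_{-1}=0$, the diagonal and off-diagonal entries of $S_N$ are

$$
\omega_{j+1}=\frac1{m_j}\Big(\frac1{\ell_{j-1}}+\frac1{\ell_j}\Big),\qquad
\theta_{j+1}=\frac1{\ell_j\sqrt{m_jm_{j+1}}}.
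$$

For arbitrary positive $m_j$ and $\ell_j$, these formulas define a tridiagonal matrix with positive pivots $1/(m_j\ell_j)$. Taking this matrix as $A$, with $\beta=m_0^{-1/2}e_1$, shows that *every pair of positive sequences is a history* (compare [14]).

Shift invariance ([8], Corollary 2.4) gives, for $t\ge0$,

$$
(A+tI)^{-1}\beta-\|\beta\|Q_k(S_k+tI)^{-1}e_1=\frac{(A+tI)^{-1}r_k}{\phi_k(t)} .
$$

Integrating and using $Q_k^Tr_k=0$, we obtain, for $k\ge1$,

$$
d_f^{(k)}=\int\frac{(A+tI)^{-1}r_k}{\phi_k(t)}\,d\nu(t),\qquad
B_f^{(k)}=\int\frac{r_k^T(A+tI)^{-1}r_k}{\phi_k(t)^2}\,d\nu(t). \tag{5}
$$

Finally, put $x_j=\sum_{i<j}\ell_i$. For $0\le x\le x_N$, let $\phi(x,t)$ be the piecewise linear interpolant in $x$ of the values $\phi(x_j,t)=\phi_j(t)$. This is the classical description of a string with masses $m_j$ at the points $x_j$ [15]; see [16] for its use with the Lanczos method. Write

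$$
\phi(x,t)=1+\tau(x)t+\sigma(x)t^2+\cdots .
$$

All coefficients are nonnegative and piecewise linear in $x$. By (4), the values $\tau_j=\tau(x_j)=\operatorname{tr}(S_j^{-1})$ and $\sigma_j=\sigma(x_j)$ satisfy

$$
\tau_{j+1}=\tau_j+\ell_jM_j,\qquad\sigma_{j+1}=\sigma_j+\ell_j\sum_{i\le j}m_i\tau_i,\qquad\tau_0=\sigma_0=0. \tag{6}
$$

They therefore cost a few scalar operations per CG step.

## 3. Main Achievements

Throughout this section, $f$ is of Stieltjes type and $1\le k<N$. We begin with three lemmas. The first makes the sign pattern of [6] explicit.

**Lemma 1.** *For $0\le i<N$, let*

$$
K_i(x)=\int\frac{\phi_i(t)}{\phi(x,t)^2}\,d\nu(t),\qquad
u_i=\int_{x_{\max(i,k)}}^{x_N}K_i(x)\,dx=\sum_{j=\max(i,k)}^{N-1}\ell_j\int\frac{\phi_i}{\phi_j\phi_{j+1}}\,d\nu .
$$

*Then*

$$
B_f^{(k)}=u_0,\qquad\big(V_f^{(k)}\big)^2=\sum_{i=0}^{N-1}m_iu_i^2. \tag{7}
$$

*In particular, $E_4^{(k)}=x_N-x_k$, which is the Hestenes–Stiefel formula.*

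**Proof.** The two expressions for $u_i$ agree because $\int_{x_j}^{x_{j+1}}\phi^{-2}dx=\ell_j/(\phi_j\phi_{j+1})$. They are finite because $i\le j$ and $\deg\phi_{j+1}\ge2$.

Put $D_j=(\phi_{j+1}r_j-\phi_jr_{j+1})/\ell_j$ and $D_{-1}=0$. By (4), for both $p=j$ and $p=j+1$,

$$
D_j=t\Big(\sum_{i\le j}m_i\phi_i\Big)r_p+\phi_pA\sum_{i\le j}m_ir_i .
$$

Using $p=j$ in both $D_j$ and $D_{j-1}$ gives $D_j-D_{j-1}=m_j\phi_j(A+tI)r_j$. Consequently,

$$
(A+tI)^{-1}\Big(\frac{r_j}{\phi_j}-\frac{r_{j+1}}{\phi_{j+1}}\Big)=\frac{\ell_j}{\phi_j\phi_{j+1}}\sum_{i\le j}m_i\phi_ir_i .
$$

Summing over $k\le j<N$ and applying (5), we find $d_f^{(k)}=\sum_im_iu_ir_i$. The orthogonality of the residuals yields (7). $\square$

**Lemma 2.** *Let $0<x\le x_N$ and $t\ge0$, and write $\tau=\tau(x)$, $\sigma=\sigma(x)$. Then*

$$
1+\tau t\le\phi(x,t)\le e^{\tau t}, \tag{8}
$$

$$
1+\tau t+\sigma t^2\le\phi(x,t)\le(1+\tau t)e^{2\sigma t/\tau}. \tag{9}
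$$

*If $x_i\le x$ and $\rho=\tau_i/\tau$, then*

$$
(1-\rho)+\rho(1+\tau t)\le\phi_i(t)\le(1-\rho)+\rho\,\phi(x,t). \tag{10}
$$

**Proof.** Let $x_j<x\le x_{j+1}$. By (4), $\phi(x,\cdot)$ is the polynomial $\phi_{j+1}$ of the history in which $\ell_j$ is replaced by $x-x_j$. Hence $\phi(x,t)=\prod_p(1+c_pt)$ with $c_1\ge c_2\ge\dots>0$ and $\sum_pc_p=\tau$. This gives the classical estimate (8) and the lower bound in (9). For the upper bound, combine $\phi\le(1+c_1t)e^{(\tau-c_1)t}$ with

$$
2\sigma=\sum_pc_p(\tau-c_p)\ge\tau(\tau-c_1).
$$

The left side of (10) equals $1+\tau_it$, which is at most $\phi_i(t)$. For the right side, fix $t$ and regard $\phi$ as a function of $\tau$. Its slope on $[\tau_j,\tau_{j+1}]$ is $t\sum_{p\le j}m_p\phi_p/M_j$. This slope is nondecreasing in $j$, since $\phi_p$ is nondecreasing in $p$. Thus $\phi$ is convex in $\tau$ and equals $1$ at $\tau=0$, which yields (10). $\square$

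The third lemma supplies the extremal problems.

**Lemma 3.** *Fix $k\ge1$ and $\xi,\lambda>0$. Let $\beta=e_1$, and let $A$ be the tridiagonal matrix of order $k+1$ with diagonal $(k/\xi,\dots,k/\xi,\lambda)$ and off-diagonal entries $\theta>0$. Put $\psi(t)=(1+\xi t/k)^k$. As $\theta\to0$, we have $\tau_k\to\xi$, $\tau_{k+1}\to\xi+1/\lambda$, and*

$$
\frac{V_f^{(k)}}{\|r_k\|}\to\int\frac{d\nu(t)}{\psi(t)(\lambda+t)},\qquad
\frac{B_f^{(k)}}{\|r_k\|^2}\to\int\frac{d\nu(t)}{\psi(t)^2(\lambda+t)} .
$$

**Proof.** For small $\theta$, the matrix is positive definite and $N=k+1$. Its leading blocks are the $S_j$, and $r_k$ is parallel to $e_{k+1}$. Hence the traces converge as stated and $\phi_k\to\psi$. The normalized integrands in (5) are uniformly $O((1+t)^{-2})$, so dominated convergence applies. $\square$

Our first theorem relates the errors at a single step.

**Theorem 1.** *For $1\le k<N$,*

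$$
\tfrac12E_4^{(k)}<\big(E_3^{(k)}\big)^2+\tau_kE_2^{(k)}<E_4^{(k)},\qquad
\tau_k\big(E_1^{(k)}\big)^2\le E_4^{(k)}. \tag{11}
$$

*The three constants are optimal over all $A$, $\beta$, and $k$. Neither of the two summands is by itself bounded below by a positive absolute constant times $E_4^{(k)}$.*

**Proof.** Let $v_j$ be orthonormal eigenvectors of $A$, and put $\mu_j=(v_j^Tr_k)^2/\lambda_j$, $z_j=\tau_k\lambda_j$, and $g(s)=1/\phi_k(s/\tau_k)$. Substituting $s=\tau_kt$ in (5) gives

$$
E_4^{(k)}=\sum_j\mu_j,\quad
\big(E_3^{(k)}\big)^2=\sum_j\mu_ja(z_j)^2,\quad
\tau_kE_2^{(k)}=\sum_j\mu_jb(z_j),\quad
\tau_k\big(E_1^{(k)}\big)^2=\sum_j\mu_jc(z_j)^2,
$$

where

$$
a(z)=\frac{\sqrt z}{\pi}\int_0^\infty\frac{g(s)\,ds}{\sqrt s\,(z+s)},\qquad
b(z)=z\int_0^\infty\frac{g(s)^2ds}{z+s},\qquad
c(z)=\sqrt z\int_0^\infty\frac{g(s)\,ds}{z+s}.
$$

It suffices to show that $\frac12<a^2+b<1$ and $c\le1$ for all $z>0$.

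On the one hand, (8) gives $g(s)\le1/(1+s)$, so

$$
a(z)\le\frac1{1+\sqrt z},\qquad b(z)\le\frac{z(z-1-\log z)}{(z-1)^2},\qquad c(z)\le\frac{\sqrt z\log z}{z-1}\le1. \tag{12}
$$

Values at $z=1$ are understood as limits, and the last inequality compares the geometric and logarithmic means. It follows that

$$
1-a(z)^2-b(z)\ge\frac{2z\,(\log\sqrt z-1+z^{-1/2})}{(z-1)^2}>0,
$$

where the fraction equals $1/4$ at $z=1$.

On the other hand, $g(s)\ge e^{-s}$. By ([17], Equation (7.7.1)) and Jensen's inequality for the density $2e^{-2s}$,

$$
a(z)\ge e^z\operatorname{erfc}\sqrt z,\qquad b(z)\ge\frac z{2z+1}.
$$

Let $G(v)=\operatorname{erfc}v-e^{-v^2}(4v^2+2)^{-1/2}$ and $w=1/(2v^2+1)$ for $v>0$. Then

$$
e^{v^2}G'(v)=\frac{8v(v^2+1)}{(4v^2+2)^{3/2}}-\frac2{\sqrt\pi}
=\sqrt{(1-w)(1+w)^2}-\sqrt{\frac4\pi}\le\sqrt{\frac{32}{27}}-\sqrt{\frac4\pi}<0 .
$$

Since $G(\infty)=0$, we have $G>0$. Therefore

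$$
a(z)^2+b(z)>\frac1{4z+2}+\frac z{2z+1}=\frac12,
$$

which completes the proof of (11).

In Lemma 3, the ratios of $(E_3^{(k)})^2$, $\tau_kE_2^{(k)}$, and $\tau_k(E_1^{(k)})^2$ to $E_4^{(k)}$ tend to $a(z)^2$, $b(z)$, and $c(z)^2$, with $z=\xi\lambda$ and $g(s)=(1+s/k)^{-k}$. For this $g$,

$$
(a^2,b)\to(1,0)\quad\text{as }z\to0,\qquad(a^2,b)\to\Big(0,\frac k{2k-1}\Big)\quad\text{as }z\to\infty .
$$

Also, $c(1)=1$ when $k=1$. Since $k$ is arbitrary, the remaining assertions follow. $\square$

**Remark 1.** Since $\|A^{-1/2}\beta\|^2=\beta^TA^{-1}\beta$, Theorem 1 and the usual CG estimate give

$$
\frac{E_3^{(k)}}{\|A^{-1/2}\beta\|}<\frac{\|A^{-1}\beta-y_k\|_A}{\|A^{-1}\beta\|_A}\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k .
$$

This consequence alone can also be derived from the sign pattern in [6]. The corresponding prefactor in ([3], Theorem 2) ranges from $2$ to $2\sqrt\kappa$, depending on $\beta$.

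We next extend the Hestenes–Stiefel formula, with the optimal constant for each function.

**Theorem 2.** *For $f$ of Stieltjes type and $1\le k<N$, let*

$$
H_f^{(k)}=\sum_{j=k}^{N-1}\frac{f(1/\tau_{j+1})-f(1/\tau_j)}{M_j},\qquad
c_f=\inf_{\xi>0}\frac{\int e^{-2\xi t}\,d\nu(t)}{\int(1+\xi t)^{-2}\,d\nu(t)} .
$$

*Then*

$$
c_fH_f^{(k)}\le B_f^{(k)}\le H_f^{(k)}. \tag{13}
$$

*For each $f$, both constants are optimal over all $A$, $\beta$, and $k$. We have $c_f=1/2$ for $f=-\log$, which gives (3), and $c_f=2^{\alpha-1}/\Gamma(1+\alpha)$ for $f(\lambda)=\lambda^{-\alpha}$, $0<\alpha\le1$.*

**Proof.** We have $\frac d{d\tau}f(1/\tau)=\int(1+\tau t)^{-2}d\nu$, and $\tau'(x)=M_j$ on $(x_j,x_{j+1})$. Together with Lemma 1, this gives

$$
H_f^{(k)}=\int_{x_k}^{x_N}\!\!\int\frac{d\nu(t)}{(1+\tau(x)t)^2}\,dx,\qquad
B_f^{(k)}=\int_{x_k}^{x_N}\!\!\int\frac{d\nu(t)}{\phi(x,t)^2}\,dx. \tag{14}
$$

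Now (8) yields (13).

For optimality, let $\theta\to0$ and then $\lambda\to\infty$ in Lemma 3. Then $B_f^{(k)}/E_4^{(k)}\to\int\psi^{-2}d\nu$. Both $\tau_k$ and $\tau_{k+1}$ tend to $\xi$, so (14) gives $H_f^{(k)}/E_4^{(k)}\to\int(1+\xi t)^{-2}d\nu$. For $k=1$, the two limits coincide. As $k\to\infty$, the first tends to $\int e^{-2\xi t}d\nu$. Since $\xi$ is arbitrary, both constants are optimal.

For $f=-\log$, the integrals defining $c_f$ are $1/(2\xi)$ and $1/\xi$. For $\lambda^{-\alpha}$, they are $(2\xi)^{\alpha-1}/\Gamma(\alpha)$ and $\alpha\xi^{\alpha-1}$. $\square$

As a consequence, the ranking of $E_2$ and $E_4$ observed in [3] holds at every step of every problem. Moreover, any look-ahead that suffices to estimate the CG error also suffices for the logarithm.

**Corollary 1.** *For $1\le k\le N-2$,*

$$
E_2^{(k+1)}/E_2^{(k)}<E_4^{(k+1)}/E_4^{(k)} .
$$

*If $1\le k<k+d\le N$ and $E_4^{(k+d)}\le qE_4^{(k)}$ with $q<1$, then*

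$$
\frac{\widehat H}2\le E_2^{(k)}\le\frac{\widehat H}{1-q},\qquad
\widehat H=\sum_{j=k}^{k+d-1}\frac1{M_j}\log\frac{\tau_{j+1}}{\tau_j}.
$$

**Proof.** By (14), $E_2^{(k)}/E_4^{(k)}$ is the mean over $[x_k,x_N]$ of the strictly decreasing function $x\mapsto\int_0^\infty\phi(x,t)^{-2}dt$. Hence it decreases strictly with $k$.

Next, $\widehat H$ and $H_{-\log}^{(k)}$ are the integrals of the decreasing function $1/\tau$ over $[x_k,x_{k+d}]$ and $[x_k,x_N]$. Since $x_{k+d}-x_k\ge(1-q)(x_N-x_k)$, we have $(1-q)H_{-\log}^{(k)}\le\widehat H\le H_{-\log}^{(k)}$. Apply (13). $\square$

We now turn to the two vector errors.

**Theorem 3.** *Let $f(\lambda)=\lambda^{-\alpha}$ with $0<\alpha\le1$. For $1\le k<N$,*

$$
\frac{4^{\alpha-1}}{\Gamma(\alpha)^2}\,W_\alpha^{(k)}\le\big(V_f^{(k)}\big)^2\le W_\alpha^{(k)},\qquad
W_\alpha^{(k)}=\frac2\alpha\int_{x_k}^{x_N}\tau^{\alpha-1}(\tau^\alpha-\tau_k^\alpha)\,dx. \tag{15}
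$$

*In particular,*

$$
\big(E_3^{(k)}\big)^2\le W_{1/2}^{(k)}=4\sum_{j=k}^{N-1}\ell_j\Big(1-\frac{2\sqrt{\tau_k}}{\sqrt{\tau_j}+\sqrt{\tau_{j+1}}}\Big)\le2\pi\big(E_3^{(k)}\big)^2. \tag{16}
$$

**Proof.** For $x\ge x_i$, we have $1\le\phi_i\le\phi$. By (8), $e^{-2\tau t}\le\phi_i/\phi^2\le(1+\tau t)^{-1}$. Integration against $\nu$ gives

$$
\frac{2^{\alpha-1}}{\Gamma(\alpha)}\,\tau(x)^{\alpha-1}\le K_i(x)\le\tau(x)^{\alpha-1}.
$$

Since $\sum_{i:\,x_i\le x}m_i=\tau'(x)$ almost everywhere,

$$
\sum_im_i\Big(\int_{x_{\max(i,k)}}^{x_N}\tau^{\alpha-1}dx\Big)^2
=2\int_{x_k}^{x_N}\tau(x)^{\alpha-1}\int_{x_k}^{x}\tau'(s)\tau(s)^{\alpha-1}\,ds\,dx=W_\alpha^{(k)} .
$$

Thus (7) yields (15). For (16), use $\int_{x_j}^{x_{j+1}}\tau^{-1/2}dx=2\ell_j/(\sqrt{\tau_j}+\sqrt{\tau_{j+1}})$. $\square$

For $\alpha=1$, (15) is the identity of [4] for the Euclidean error of CG. Its lower constant vanishes as $\alpha\to0$, so for the logarithm we also use the coefficient $\sigma(x)$, which is positive for $x>x_1$.

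**Theorem 4.** *Let $\Lambda(x)=\log\big(2+2\tau(x)^2/\sigma(x)\big)$. For $1\le k<N$,*

$$
\big(E_1^{(k)}\big)^2\le\sum_{i=0}^{N-1}m_i\Big(\int_{x_{\max(i,k)}}^{x_N}\frac{\tau-\tau_i+\tau_i\Lambda}{\tau^2}\,dx\Big)^2\le16\big(E_1^{(k)}\big)^2. \tag{17}
$$

**Proof.** Take $d\nu=dt$, fix $x>x_{\max(i,k)}$, and put $\rho=\tau_i/\tau$ and $\eta=\sigma/\tau^2$. By (7), it suffices to prove that

$$
\tfrac14(1-\rho+\rho\Lambda)\le\tau K_i(x)\le1-\rho+\rho\Lambda .
$$

From Lemma 2, with $s=\tau t$,

$$
\tau K_i(x)\le1-\rho+\rho\int_0^\infty\frac{ds}{1+s+\eta s^2}.
$$

The last integral is at most

$$
\int_0^{1/\eta}\frac{ds}{1+s}+\int_{1/\eta}^\infty\frac{ds}{s+\eta s^2}=\log(1+1/\eta)+\log2=\Lambda .
$$

In the other direction, (8) and (10) give

$$
\tau K_i(x)\ge\frac{1-\rho}2+\rho J,\qquad J=\int_0^\infty\frac{(1+s)\,ds}{\phi(x,s/\tau)^2}.
$$

By (8), $J\ge\int_0^\infty(1+s)e^{-2s}ds=3/4$. By (9) and the bound ([17], Equation (6.8.1)) for the exponential integral,

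$$
J\ge\int_0^\infty\frac{e^{-4\eta s}}{1+s}\,ds\ge\frac12\log\Big(1+\frac1{2\eta}\Big)\ge\frac{\Lambda-\log4}2 .
$$

The first estimate gives $J\ge\Lambda/4$ when $\Lambda\le3$, and the second does so when $\Lambda\ge3$. This yields (17). $\square$

The exact history determines $S_N$, and hence every Lanczos error. Our last theorem identifies the functions for which an approximate history is enough. Call two problems *$C$-comparable* if they have the same $N$ and all ratios $\tilde m_j/m_j$ and $\tilde\ell_j/\ell_j$ lie in $[1/C,C]$.

**Theorem 5.** *For $f$ of Stieltjes type, the following are equivalent.*

*(i) There is $D$ such that $\nu([0,2t])\le D\,\nu([0,t])$ for all $t>0$.*

*(ii) There is $L$ such that $\tilde B_f^{(k)}\le LB_f^{(k)}$ for all $2$-comparable problems and $1\le k<N$.*

*(iii) There is $L$ such that $\tilde V_f^{(k)}\le LV_f^{(k)}$ for all $2$-comparable problems and $1\le k<N$.*

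**Proof.** Assume (i). First let the problems be $C$-comparable with $C=2^{1/10}$, and put $c=C^2$. By (4), the coefficient of $t^p$ in $\phi_j$ is a sum of products of $p$ factors $m_i$ and $p$ factors $\ell_i$. Therefore

$$
\phi_j(t/c)\le\tilde\phi_j(t)\le\phi_j(ct). \tag{18}
$$

By Cauchy interlacing, $\phi_j/\phi_i$ is nondecreasing on $[0,\infty)$ for $i\le j$. Hence $h_{ij}=\phi_i/(\phi_j\phi_{j+1})$ is decreasing.

Since $c+\frac12\le2/c$ and $c^3\le2$, we have $(1+cs)(1+s/2)\le(1+s/c)^2$ for $s\ge0$. Applying this to each factor of $\phi_i$, and then using the monotonicity of $\phi_j/\phi_i$ and $\phi_{j+1}/\phi_i$, we obtain

$$
\frac{\phi_i(ct)}{\phi_i(t/2)}\le\Big(\frac{\phi_i(t/c)}{\phi_i(t/2)}\Big)^2\le\frac{\phi_j(t/c)\,\phi_{j+1}(t/c)}{\phi_j(t/2)\,\phi_{j+1}(t/2)} .
$$

With (18), this gives $\tilde h_{ij}(t)\le h_{ij}(t/2)$. Applying (i) to the superlevel sets of $h_{ij}$ gives $\int h_{ij}(t/2)\,d\nu\le D\int h_{ij}\,d\nu$. Thus $\tilde u_i\le CDu_i$ in Lemma 1.

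Two $2$-comparable histories are joined by ten such steps through geometric interpolation, since all positive sequences are histories. Hence $\tilde u_i\le2D^{10}u_i$, and (7) gives (ii) and (iii).

Conversely, assume (ii) or (iii), with $L\ge1$, and put $F(\xi)=\int e^{-\xi t}d\nu$. The problems $(A,\beta)$ and $(A/2,\beta)$ have the same residuals and are $2$-comparable. Take $A$ from Lemma 3, and let $\theta\to0$, $\lambda\to\infty$, and $k\to\infty$, in this order. For the two problems, $\lambda B_f^{(k)}/\|r_k\|^2$ tends to $F(2\xi)$ and $2F(4\xi)$, while $\lambda V_f^{(k)}/\|r_k\|$ tends to $F(\xi)$ and $2F(2\xi)$. In either case, $F(\xi)\le2LF(2\xi)$ for all $\xi>0$.

We finish with a standard Tauberian argument (compare [18]). For $R=\log(4L)$,

$$
\int_{(R/\xi,\infty)}e^{-2\xi t}d\nu\le e^{-R}F(\xi)\le\tfrac12F(2\xi).
$$

It follows that $\nu([0,R/\xi])\ge\frac12F(2\xi)\ge\frac12e^{-4R}\nu([0,2R/\xi])$, which yields (i). $\square$

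**Remark 2.** Condition (i) holds for $-\log\lambda$ and for $\lambda^{-\alpha}$ with $0<\alpha\le1$. It fails for $1/(1+\lambda)$ and $-\log(1+\lambda)$, whose measures vanish near zero. For these two functions, one should use the history of $(A+I,\beta)$.

## 4. Numerical Examples

We illustrate the results with two examples that can be evaluated in closed form.

**Example 1.** As in ([3], Example 1), let $A$ be diagonal with entries $\zeta+h\cos\frac{(2i-1)\pi}{2n}$, where $\zeta>h>0$, and let $\beta=n^{-1/2}(1,\dots,1)^T$. Write $\zeta=h\cosh\vartheta$. The Lanczos quadrature is the Gauss–Chebyshev rule, and $\phi_k(t)=T_k((\zeta+t)/h)/\cosh k\vartheta$, where $T_k$ is the Chebyshev polynomial. Hence

$$
\tau_k=\frac{k\tanh k\vartheta}{h\sinh\vartheta},\qquad
E_4^{(k)}=\frac{\tanh n\vartheta-\tanh k\vartheta}{h\sinh\vartheta},\qquad
E_2^{(k)}=\frac{\log(1+e^{-2k\vartheta})}k-\frac{\log(1+e^{-2n\vartheta})}n .
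$$

In the limit $n\to\infty$, we have $\sqrt\kappa=\coth(\vartheta/2)$ and

$$
\frac{\tau_kE_2^{(k)}}{E_4^{(k)}}=\frac{e^{2k\vartheta}-1}2\,\log(1+e^{-2k\vartheta}).
$$

This ratio is small for $k\ll\sqrt\kappa$, so by Theorem 1, $(E_3^{(k)})^2$ is then comparable to $E_4^{(k)}$. As $k\to\infty$, the ratio tends to $1/2$, while (12) gives $(E_3^{(k)})^2/E_4^{(k)}\le1/(\tau_k\lambda_n)\to0$. Thus the two summands in (2) exchange roles during the run, and this standard test problem approaches the optimal lower constant.

**Example 2.** Let $A=\operatorname{diag}(\kappa,1)$, $\beta=(1,1)^T/\sqrt2$, and $k=1$. Then $\tau_1=2/(1+\kappa)$ and $\tau_2=1+1/\kappa$. Table 1 lists the ratios in (11), (13), and (16). They remain within the proved ranges, whereas (1) overestimates $E_3^{(1)}$ by a factor asymptotic to $\sqrt{\kappa/\pi}$.

**Table 1.** Example 2: rounded values of the ratios at $k=1$.

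| $\kappa$ | $E_3^2/E_4$ | $\tau_1E_2/E_4$ | $E_2/H_{-\log}$ | $E_3^2/W_{1/2}$ |
|---|---|---|---|---|
| $4$ | 0.34 | 0.40 | 0.74 | 0.31 |
| $10^2$ | 0.76 | 0.066 | 0.84 | 0.25 |
| $10^4$ | 0.97 | 0.0016 | 0.92 | 0.25 |

## 5. Concluding Remarks

For symmetric positive definite $A$, the error for $\beta^TA^{-1}\beta$ splits, within the optimal factor $2$, into the squared error for $A^{-1/2}\beta$ and $\operatorname{tr}(S_k^{-1})$ times the error for $\beta^T\log(A)\beta$. Since every pair of positive sequences is a history, Lemma 1 and Theorems 2–4 also describe, up to absolute constants, all quadruples of convergence curves that can occur.

Like the Hestenes–Stiefel formula, the expressions in Theorems 2–4 involve later steps. Their truncations give lower bounds, while an upper bound needs information about the tail, as in Corollary 1. We do not claim that the constants $2\pi$ and $16$ in (16) and (17) are optimal. The Hestenes–Stiefel estimate is known to remain reliable in finite precision [5], and it would be useful to know whether (3) does as well.
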